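# Strong Sufficient Statistics: All Possible Shapes and the Effect of Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We describe all possible trade-offs between three parameters of a model for a string: its size, its Kolmogorov complexity, and its total complexity given the string. We then compute this trade-off for an antistochastic string sent through any memoryless channel. In general such noisy data have no strong minimal sufficient statistic. The least of their strong sufficient statistics is instead Fisher's classical minimal sufficient statistic.

## 1 Introduction

A *model* for a string $x$ is a finite set $A\ni x$. It is a *sufficient statistic* if nothing is wasted by describing first $A$ and then the position of $x$ in $A$:

$$C(A)+\log|A|\approx C(x).$$

A sufficient statistic of least complexity is called a *minimal sufficient statistic* (MSS). It is meant to be $x$ with the noise removed [4]. Vereshchagin [12] showed that an MSS may be unfit for this role. He proposed to admit only *strong* models, those obtained from $x$ by a short total program. His aim was a notion that behaves like the minimal sufficient statistic of probability theory.

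What does this restriction cost? Two extreme cases are known. There are *strange* strings, which have no strong MSS [13], and *normal* strings, for which strong models are as good as arbitrary ones [6]. We give the full answer. Consider the set of triples (length of the total program, complexity, log-cardinality) attained by the models of $x$. This set has four elementary properties, and every set with these properties is close to the set of some string (Theorem 3 and Corollary 4). For simple sets the precision is logarithmic. The theorem contains the description of structure functions from [15] and the existence of strange strings. It also improves the additive term $O(\sqrt{n\log n})$, known for normal strings, to $O(\log n)$.

Do strong statistics remove noise, and do they agree with the probabilistic notion? In [12] noise is a random string appended to a signal. We let it corrupt the letters of the signal, by an arbitrary memoryless channel, and obtain three results.

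- For an antistochastic signal, the whole set of triples is given by a formula in Shannon entropies, with logarithmic precision (Theorem 7). In particular, the strong structure function is governed by the information bottleneck curve of the channel.
- Take *any* signal without simple regularities and flip its bits at random. With high probability the result has no strong MSS, unless it has a sufficient statistic of negligible complexity (Theorem 10). So strangeness, previously obtained by a special construction, is the usual effect of noise on a non-stochastic signal of this kind.
- Let the signal be antistochastic, with complexity below the mutual information across the channel. Then Fisher's minimal sufficient statistic is a strong sufficient statistic, and a short total program computes it from every other one (Theorem 11). So the probabilistic notion is recovered, provided that one minimizes among strong statistics only.

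## 2 Kolmogorov complexity

We refer to [10] for plain complexity $C(u)$ and conditional complexity $C(u|v)$. Finite objects are identified with their binary codes, and $p(v)$ is the output of a program $p$ on input $v$. The *total complexity* $CT(u|v)$ is the least length of a program $p$ that halts on all inputs and has $p(v)=u$. Complexity with an oracle for the halting problem is written $C^{0'}$. Logarithms are binary.

The letters $H$, $I$, $D$ denote Shannon entropy, mutual information and Kullback–Leibler divergence. The *joint type* of several strings of length $n$ is the distribution of their letters at a uniformly random position.

The following facts are used freely; for the last one see [2].

- Fewer than $2^k$ objects have complexity below $k$.
- $C(u|v)\le CT(u|v)+O(1)$ and $CT(u|v)\le C(u)+O(1)$.
- (Symmetry of information.) $C(u,v|w)=C(u|w)+C(v|u,w)$, up to a term logarithmic in the complexities involved.
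- Over fixed alphabets there are $n^{O(1)}$ joint types. If $(x,y)$ has joint type $(X,Y)$, then the number of $x'$ such that $(x',y)$ has the same joint type is $2^{nH(X|Y)-O(\log n)}$.

**Logarithmic error terms.** The length of the data is always denoted by $n$, and $n\ge 2$. Two sets of triples are *$\delta$-close* if each lies in the $\delta$-neighbourhood of the other, in the maximum norm.

## 3 Strong statistics

The *deficiency* of a model $A$ for $x$ is $C(A)+\log|A|-C(x)$. The model is *$\varepsilon$-sufficient* if its deficiency is at most $\varepsilon$, and *$\varepsilon$-strong* if $CT(A|x)\le\varepsilon$. To avoid fixing $\varepsilon$, we consider the *strong structure set*

$$Q_x=\{(e,i,j)\in\mathbb N^3\mid \exists A\ni x:\ CT(A|x)\le e,\ C(A)\le i,\ \log|A|\le j\}.$$

Its projection to the last two coordinates is the usual structure set of $x$, whose boundary is the structure function. Its sections $e=\mathrm{const}$ are the strong profiles of [6, 13, 14].

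For a binary string $x$ of length $n$ the set $Q_x$ is upward closed and has these properties.

1. It contains $(O(1),C(x)+O(1),0)$ and $(O(\log n),O(\log n),n)$. The models are $\{x\}$ and $\{0,1\}^n$.
2. All its points satisfy $i+j\ge C(x)-O(\log n)$.
3. With $(e,i,j)$ it contains $(i+O(1),i,j)$.
4. With $(e,i,j)$, where $j=O(n)$, it contains $(e+O(\log n),\,i+a+O(\log n),\,j-a)$ for all $0\le a\le j$. To see this, *cut* the model into consecutive pieces of size $2^{j-a}$ and take the piece containing $x$.

We need two known results. The first one removes from a model the information that is foreign to the data.

**Lemma 1** ([15, Lemma A.4]). *For every finite $B\ni y$ there is $B'\ni y$ with $|B'|\le 2|B|$ and*
$$C(B')\le C(B)-C(B|y)+O(\log(C(B)+\log|B|)).$$

For the second one, consider models with $C(A)\le n^2$ and $\log|A|=O(n)$. Following [12], call such a model *$\delta$-minimal* if $x$ has no model of complexity at most $C(A)-\delta$ and log-cardinality at most $\log|A|+\delta+c_0\log n$. Here $c_0$ is a large enough constant. An MSS is a model that is $\delta$-minimal and $\varepsilon$-sufficient for small $\delta,\varepsilon$.

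**Lemma 2** ([12, Corollary 11], based on [15]). *Let $A$ be a $\delta$-minimal model of complexity $i$, and let $N^i$ be the number of strings of complexity at most $i$. Then $C(A|N^i)\le\delta+O(\log n)$. In particular, $C^{0'}(A)\le\delta+O(\log n)$.*

## 4 Possible shapes of strong structure sets

Are there any restrictions on $Q_x$ besides Properties 1–4? To state the answer, we express these properties in terms of the least deficiency of an $e$-strong model of complexity $i$.

A *shape* with parameters $n\ge k$ is a function $r(e,i)$, defined for integers $0\le e\le i\le k$, such that:

- its values lie in $\{0,\dots,n-k\}$;
- it is non-increasing in each argument;
- $r(0,k)=0$.

Let $Q(r)$ be the upward closure of the set of points

$$(e,\ i,\ k-i+r(e,i)),\qquad 0\le e\le i\le k. \tag{1}$$

We write $C(r)$ for the complexity of the triple $(n,k,r)$.

**Theorem 3.** *(a) For every binary string $x$ of length $n$ there is a shape $r$, with parameters $n$ and $k=C(x)+O(1)$, such that $Q_x$ is $O(\log n)$-close to $Q(r)$.*

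*(b) For every shape $r$ with parameters $n,k$ there is a binary string $x$ of length $n$ such that $Q_x$ is $(C(r)+O(\log n))$-close to $Q(r)$. There are at least $2^{k-m-1}$ such strings, where $m$ is the least $i$ with $r(i,i)=0$.*

The usual structure function corresponds to the diagonal $r(i,i)$. Forgetting the first coordinate, we get the theorem of Vereshchagin and Vitányi [15], whose error term also includes the complexity of the prescribed curve.

If $r$ does not depend on $e$, we get normal strings with a prescribed structure function. Milovanov [6] constructed them with precision $C(r)+O(\sqrt{n\log n})$. If $r(e,i)=n-k$ for $e<m$, $i<k$, and $r(e,i)=0$ elsewhere, we get strange strings as in [13].

All intermediate cases occur as well. Moreover, the bound $2^{k-m-1}$ depends only on the diagonal. It matches the lower bound known for the number of all strings with that structure function [14, Section 7.8].

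At a coarser scale the term $C(r)$ disappears.

**Corollary 4.** *For every shape $r$ with parameters $n,k$ there is a string $x$ of length $n$ such that $Q_x$ is $O(n^{2/3})$-close to $Q(r)$.*

*Proof.* Let $q=\lceil n^{2/3}\rceil$ and $a^+=\min\{k,q\lceil a/q\rceil\}$. The function $r'(e,i)=q\lfloor r(e^+,i^+)/q\rfloor$ is a shape, and $Q(r')$ is $2q$-close to $Q(r)$. It is specified by $O(n/q)$ monotone sequences, each of which takes $O(n/q)$ bits. So $C(r')=O(n^{2/3})$, and we apply Theorem 3(b) to $r'$. □

To prove the theorem we must choose a very large random object, stage by stage, so that its first $l$ stages have complexity about $l$. The next lemma does this. It combines the method of conditional expectations with a repair procedure of the kind used in [16]. The thresholds of consecutive stages differ by only $1/(4m)$, which keeps the loss logarithmic.

**Lemma 5.** *Let $\omega$ be uniformly distributed on a finite set. Let $\omega_0,\dots,\omega_m$ be functions of $\omega$ such that $\omega_0$ is constant and $\omega_l$ determines $\omega_{l-1}$. Assume that an algorithm, given $z$, computes these objects and enumerates a finite list of "bad" events. It need not announce that the list is complete. Put*
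$$W_l=\sum_{\text{bad }\mathcal B}\ \max_v\ \Pr[\mathcal B\mid\omega_l=v].$$
*Assume that $W_0\le 1/4$ and $W_l\le 2^{l+1}$ for all $l\le m$. Then there are compatible values $v_0,\dots,v_m$ such that $C(v_l|z)\le l+O(\log(m+2))$ for all $l$, and*
$$\Pr[\text{some bad event occurs}\mid\omega_m=v_m]\le 1/2.$$

*Proof.* The case $m=0$ is trivial. Otherwise we maintain compatible values $v_0,\dots,v_m$, arbitrary at first. Let $\Phi_l$ be the sum of $\Pr[\mathcal B\mid\omega_l=v_l]$ over the events enumerated so far. We keep

$$\Phi_l\le\theta_l:=\frac14+\frac{l}{4m}\qquad\text{for all } l.$$

Suppose that a new event violates these inequalities, and let $l$ be the least violated level. Then $l\ge1$, since $\Phi_0\le W_0$. We make a *repair at level $l$*: we choose $v_l,\dots,v_m$ anew, one after another, so that $\Phi_{l-1}\ge\Phi_l\ge\dots\ge\Phi_m$. This is possible because $\Phi_{l-1}$ is an average of the possible values of $\Phi_l$, and similarly at later levels. All the inequalities are now restored.

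Right after any choice of $v_l$ we have $\Phi_l\le\theta_{l-1}$. Before a repair at level $l$, the events enumerated since the last choice of $v_l$ must therefore add more than $1/(4m)$ to $\Phi_l$. Hence there are at most $4mW_l$ repairs at level $l$.

The value $v_l$ changes only during repairs at levels up to $l$, so it changes at most $m2^{l+4}$ times. Its final value can be found from $z$, $l$ and the number of changes. At the end $\Phi_m\le1/2$. □

*Proof of Theorem 3.* (a) Let $k=\min\{n,C(x)\}$ and let $c$ be a large constant. Define $r(e,i)$ as the minimum of $n-k$ and of all numbers

$$\max\{0,\ i'+j'-k-c\}\qquad\text{with } (e',i',j')\in Q_x,\ e'\le e+c,\ i'\le i+c.$$

This function is non-increasing, and $r(0,k)=0$ because of the model $\{x\}$.

Cut the model attaining the minimum into pieces of size $2^{k-i+r(e,i)}$. If $r(e,i)=n-k$, cut $\{0,1\}^n$ instead. This shows that each point (1) is within $O(\log n)$ of $Q_x$.

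Conversely, let $(e,i,j)\in Q_x$. If $i\ge k$, this point dominates $(0,k,0)$ and lies in $Q(r)$. If $i<k$, Properties 3 and 2 give

$$r(\min\{e,i\},i)\le\max\{0,i+j-k\}\le i+j-k+O(\log n).$$

So the point is within $O(\log n)$ of $Q(r)$.

(b) The string $x$ will be a point on the graph of a function $F$, which is a sum of random tables. There is one table for each pair $(e,i)$. It scrambles $r(e,i)$ bits of the value, independently for each $i$-bit prefix of the argument. Lemma 5 will make this table available to programs a little longer than $e$, while it remains random for programs of length $e$.

*Constructing the probability space:* Let $V_d\subseteq\mathbb F_2^{n-k}$ be spanned by the first $d$ basis vectors. The sample point $\omega$ consists of a string $u\in\{0,1\}^k$ and tables

$$T_{a,b}:\{0,1\}^b\to V_{r(a,b)},\qquad 0\le a\le b\le k.$$

All of them are uniform and independent. Writing $v_{\le b}$ for the $b$-bit prefix of $v\in\{0,1\}^k$, put

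$$F(v)=\sum_{a\le b}T_{a,b}(v_{\le b}),\qquad x=(u,F(u)).$$

For $l\le k$ let $\omega_l$ consist of $u_{\le l}$ and all tables $T_{a,b}$ with $a<l$. The tables with $a\ge m$ are zero, so $\omega_m$ determines $F$.

Let $N=3n+6$. Call a finite set $A$ *$(e,i)$-small* if $|A|\le2^{k-i+r(e,i)}$. Call it *$i$-heavy* if it contains more than $N2^{k-i}$ points of the graph of $F$.

*Small sets are rarely heavy:* We claim that for every $(e,i)$-small set $A$ and every value of $\omega_e$,

$$\Pr[A\text{ is }i\text{-heavy}\mid\omega_e]\le3\cdot2^{-N}. \tag{2}$$

The table $T_{e,i}$ is not part of $\omega_e$. Fix everything except this table. For $w\in\{0,1\}^i$ let

$$Z_w=2^{i-k}\,|\{v\mid v_{\le i}=w,\ (v,F(v))\in A\}|.$$

These variables lie in $[0,1]$. They are independent, since $Z_w$ depends only on $T_{e,i}(w)$. Each element of $A$ is on the graph with probability at most $2^{-r(e,i)}$, so $\sum_w\mathbf E Z_w\le1$. As $2^t\le1+t$ on $[0,1]$,

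$$\mathbf E\,2^{\sum_w Z_w}\le\prod_w(1+\mathbf E Z_w)<3.$$

Markov's inequality gives (2).

*The bad events:* Let $\lambda=O(\log n)$ be an integer computed from $n$ such that $2^\lambda\ge16(n+1)N$ and $CT(A|x')\le C(A)+\lambda$ for all $A,x'$. We enumerate events of two kinds.

1. For each program $p$ of length $e\le k$ that halts on all $n$-bit strings: "for some $x'\in\{0,1\}^n$ and some $i\in[e,k]$ the set $p(x')$ is $(e,i)$-small and $i$-heavy".
2. For each $i\le k$ and each set $A$ with $C(A)\le i-\lambda$: "$x\in A$ and $A$ is not $i$-heavy".

Let us bound $W_l$. Events of the first kind with $e<l$ contribute at most their number, which is at most $2^l-1$. By (2), those with $e\ge l$ contribute at most

$$2^{n+1}\cdot2^n(n+1)\cdot3\cdot2^{-N}\le1/8.$$

Given $u_{\le l}$ and all the tables, $x$ is uniform on $2^{k-l}$ points of the graph. So an event of the second kind has conditional probability at most $N2^{l-i}$. Together these events contribute at most

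$$\sum_{i\le k}2^{i-\lambda+1}N2^{l-i}\le2^l/8.$$

Thus $W_0\le1/4$ and $W_l\le2^{l+1}$.

Apply Lemma 5 with $z=(n,k,r)$ and fix the resulting value of $\omega_m$. Only the last $k-m$ bits of $u$ remain free. At least half of their values avoid all bad events, and different values give different strings $x$. Take any such value. We have

$$C(\omega_l|z)\le l+O(\log n)\qquad\text{for all } l\le k. \tag{3}$$

For $l>m$ this holds because $\omega_l$ is given by $\omega_m$ and $l-m$ further bits.

*All points of $Q(r)$ are nearly attained:* Let $e\le i\le k$ and $V=V_{r(e,i)}$. Consider

$$A=\{(v,w)\mid v_{\le i}=u_{\le i},\ w-F(v)\in V\}.$$

This set contains $x$ and has log-cardinality $k-i+r(e,i)$.

By monotonicity of $r$, all tables $T_{a,b}$ with $a\ge e$ and $b\ge i$ vanish modulo $V$. This includes all tables with $a\ge i$. So $A$ is computable from $\omega_i$, $z$ and $e$, and (3) gives $C(A)\le i+C(r)+O(\log n)$.

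Let $F_e$ be the sum of the terms of $F$ with $a<e$. Every other term either vanishes modulo $V$ or has $b<i$. Hence $F-F_e$ is constant modulo $V$ on the strings with prefix $u_{\le i}$. It follows that the map

$$(v',w')\ \mapsto\ \{(v,w)\mid v_{\le i}=v'_{\le i},\ w-F_e(v)\in w'-F_e(v')+V\}$$

sends $x$ to $A$. Extend it arbitrarily to inputs of other lengths. A total program for it is computable from $\omega_e$, $z$ and $i$. So $CT(A|x)\le e+C(r)+O(\log n)$.

*There are no better models:* Let $A$ be any model for $x$. Put $e=CT(A|x)$ and $i=C(A)+\lambda$, so that $e\le i$. We show that $(e,i,\lceil\log|A|\rceil)\in Q(r)$. This is clear if $i\ge k$.

Otherwise $A$ is $i$-heavy, since no event of the second kind occurs. We have $A=p(x)$ for a total program $p$ of length $e$. Since no event of the first kind occurs, $A$ is not $(e,i)$-small. That is, $\log|A|>k-i+r(e,i)$. □

## 5 Strong statistics for noisy data

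Which shapes arise when a signal is corrupted by noise? Fix finite alphabets $\Sigma$ and $\Theta$. Let $y\in\Theta^n$ be the signal and $x\in\Sigma^n$ the observed data. From now on $(X,Y)$ denotes a pair of random variables distributed according to the joint type of $(x,y)$.

Let $L$ be the set of strings with the same type as $x$, and $R$ the set of strings with the same type as $y$. Let $E\subseteq L\times R$ consist of the pairs with the same joint type as $(x,y)$. This bipartite graph has complexity $O(\log n)$. Permutations of positions act transitively on its edges. Its left and right degrees $d_L,d_R$ satisfy $|L|d_L=|R|d_R=|E|$. Up to $O(\log n)$,

$$\log|L|=nH(X),\qquad\log d_L=nH(Y|X),\qquad\log d_R=nH(X|Y).$$

Our assumptions involve an error parameter $\sigma\ge0$, which the reader may take to be $O(\log n)$. Put $\Delta=\sigma+\log n$. We write $a\lesssim b$ for $a\le b+O(\Delta)$, and $a\approx b$ if also $b\lesssim a$. The constants depend only on the alphabets.

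In the rest of the paper, models for $x$ are subsets of $\Sigma^n$ of complexity at most $n^2$. This changes $Q_x$ by $O(\log n)$ only, since a model can be intersected with $\Sigma^n$ or replaced by $\{x\}$.

Call $x$ *typical for $y$* if

$$C^{0'}(x|y)\ge\log d_R-\sigma.$$

In this case $C(x|y)\approx\log d_R$. If $x$ is the output of any memoryless channel on input $y$, then given the joint type it is a uniformly random neighbour of $y$. So it is typical with probability at least $1-2^{-\sigma+1}$.

Call $y$ *$\ell$-pseudorandom* if every finite $B\ni y$ satisfies

$$C(B)\ge\min\{\ell,\ \log|R|-\log|B|-\sigma\}.$$

This means that models of complexity below $\ell$ find nothing in $y$ except its letter frequencies. Nothing is assumed about more complex models.

Call $y$ *antistochastic* if it is $(C(y)-\sigma)$-pseudorandom. This is the notion of [7], taken inside $R$. Antistochastic strings exist with $\sigma=O(\log n)$ and any complexity up to $\log|R|$, within $O(\log n)$. For instance, use Theorem 3 to choose the index of $y$ in $R$.

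Below, $U$ ranges over all finite random variables distributed jointly with $(X,Y)$.

**Theorem 6.** *There is a constant $c$ with the following property. Let $y$ be $\ell$-pseudorandom and let $x$ be typical for $y$.*

*(a) For every $U$ there is a model $A$ for $x$ with*
$$CT(A|x)\lesssim nI(U;Y|X),\qquad C(A|y)\lesssim nI(U;X|Y),\qquad\log|A|\lesssim nH(X|U).$$

*(b) For every model $A$ for $x$ with $CT(A|x)\le\ell-c\Delta$ there is $U$ with*
$$CT(A|x)\gtrsim nI(U;Y|X),\qquad C(A|y)\gtrsim nI(U;X|Y),\qquad\log|A|\gtrsim nH(X|U).$$

For antistochastic signals this determines the whole strong structure set.

**Theorem 7.** *Let $y$ be antistochastic of complexity $k$, and let $x$ be typical for $y$. Then $C(x)\approx\min\{nH(X),\,k+nH(X|Y)\}$. The set $Q_x$ is $O(\Delta)$-close to the set of triples $(e,i,j)$ that satisfy at least one of these conditions:*

*(i) $i+j\ge nH(X)$;*

*(ii) $e\ge k$, $i\ge k$ and $i+j\ge k+nH(X|Y)$;*

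*(iii) for some $U$: $\ e\ge nI(U;Y|X)$, $\ i\ge k+nI(U;X|Y)$ and $j\ge nH(X|U)$.*

Let us interpret this when $k$ is well below $nI(X;Y)$. Condition (i) describes the pieces of $L$. Condition (ii) describes the pieces of the set of neighbours of $y$, which is an MSS of complexity $k$. For the extreme models in (iii), the total complexity, the excess of complexity over $k$, and the deficiency are $n$ times

$$I(U;Y|X),\qquad I(U;X|Y),\qquad I(X;Y|U).$$

These triples generate the *region of tension* of Prabhakaran and Prabhakaran [9]. That region measures how far the mutual information of $X$ and $Y$ is from being common information in the sense of Gács and Körner [3]. Its section $I(U;Y|X)=0$ is the information bottleneck problem [11].

**Example.** Let $y$ be an antistochastic binary string with equally many zeros and ones, and $\sigma=O(\log n)$. Flip each bit with probability $p\in(0,1/2)$. Let $h$ be the binary entropy function, and let $k/n$ be a constant strictly between $0$ and $1-h(p)$. With high probability $x$ has an MSS of complexity about $k$, which identifies about $nh(p)$ bits of noise.

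Now take $e=o(n)$, with $e$ at least a large multiple of $\log n$. Write $p*q=p+q-2pq$. For the limiting distribution of $(X,Y)$, the lemma of Wyner and Ziv [17] says that $I(U;Y|X)=0$ and $H(X|U)=h(q)$ imply $H(Y|U)\ge h(p*q)$. Equality holds when $U$ is $X$ flipped with probability $q$. The range of $U$ may be bounded (see the proof of Theorem 6), so by compactness the region (iii) is, up to $o(n)$, the region above the curve

$$i=k+n\bigl(h(p*q)-h(q)\bigr),\qquad j=nh(q),\qquad0\le q\le1/2. \tag{4}$$

The deficiency along this curve is $n(h(p*q)-h(p))$, which vanishes only at $q=0$. So strong sufficient statistics remove only $o(n)$ bits of the noise. Posobin and Shen [8] used the same lemma to estimate the plain complexity of a noisy string.

The proofs of both theorems rest on two lemmas. In them $y$ is $\ell$-pseudorandom and $x$ is typical for $y$. The first lemma passes pseudorandomness from $y$ to the pair $(x,y)$. Its proof follows arguments from [7] and [12, Theorem 3].

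**Lemma 8.** *Let $z$ and $S$ have complexity $O(n^2)$.*

*(a) If $y\in B\subseteq R$ and $C(B|z)=O(\log n)$, then $C(z)-C(z|y)\gtrsim\min\{\ell,\log|R|-\log|B|\}$.*

*(b) If $(x,y)\in S\subseteq E$, then $C(S)\gtrsim\min\{\ell,\log|E|-\log|S|\}$.*

*Proof.* (a) By symmetry of information,

$$C(z)-C(z|y)\approx C(y)-C(y|z)\gtrsim C(y)-C(y|B)\approx C(B)-C(B|y).$$

Now apply the definition of pseudorandomness to the set $B'$ from Lemma 1.

(b) Let the degree of $y$ in $S$ lie in $[2^a,2^{a+1})$. Let $B$ be the set of right vertices of degree at least $2^a$ in $S$. Then $|B|\le2^{-a}|S|$, and

$$C(S|y)+a\gtrsim C(x|y)\approx\log d_R.$$

By (a) with $z=S$, either $C(S)\gtrsim\ell$, or

$$C(S)\gtrsim C(S|y)+\log|R|-\log|S|+a\gtrsim\log|E|-\log|S|.\qquad\square$$

The second lemma turns a model into a subgraph with large degrees on both sides. This is where totality is used.

**Lemma 9.** *There is a constant $c$ with the following property. For every model $A$ for $x$ there are sets $A'\subseteq A\cap L$ and $B\subseteq R$, and numbers $s,t\ge1$, such that:*

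- *$x\in A'$, $y\in B$ and $C(B|A)=O(\log n)$;*
- *each vertex of $A'$ has at least $s$ neighbours in $B$, and each vertex of $B$ has at least $t$ neighbours in $A'$;*
- *$\log t\gtrsim\log d_R-C(A|y)$;*
- *if $CT(A|x)\le\ell-c\Delta$, then $\log s\gtrsim\log d_L-CT(A|x)$.*

*Moreover,*
$$C(A)\gtrsim\min\{\ell+C(A|y),\ nH(X)-\log|A|\}. \tag{5}$$

*Proof.* Let $p$ be a total program of length $e=CT(A|x)$ with $p(x)=A$. Let $t$ and $s$ be the largest powers of two not exceeding

$$\max\{1,\ d_R2^{-C(A|y)-c\Delta}\}\qquad\text{and}\qquad\max\{1,\ d_L2^{-e-c\Delta}\},$$

respectively. If $e>\ell-c\Delta$, put $s=1$ instead. Both numbers can be specified in $O(\log n)$ bits, with a constant independent of $c$.

To *prune* a finite set $M$, start with the subgraph of $E$ induced by $M\cap L$ and $R$. As long as there is a left vertex of degree less than $s$ or a right vertex of degree less than $t$, delete the first such vertex. Its remaining edges are deleted too, and are *charged* to it.

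Let $A',B$ be the vertex sets left after pruning $A$. The four items follow once we show that the edge $(x,y)$ survives.

*The edge is not charged to $y$:* Otherwise $t>1$, and $x$ is determined by $y$, $A$, $O(\log n)$ further bits and an index below $t$. Hence

$$C(x|y)\le C(A|y)+\log t+O(\log n)\le\log d_R-c\Delta+O(\log n).$$

For large $c$ this contradicts typicality.

*The edge is not charged to $x$:* Otherwise $s>1$. Let $S$ be the set of all edges $(x',y')\in E$ that are charged to $x'$ when $p(x')$ is pruned. Since $p$ is total, the whole set $S$ can be computed, and $C(S)\le e+O(\log n)$. We have $(x,y)\in S$ and $|S|\le s|L|$. Lemma 8(b) gives

$$e\ge\min\{\ell,\ \log d_L-\log s\}-O(\Delta),$$

with a constant independent of $c$. As $s>1$, both terms of the minimum are at least $e+c\Delta$. For large $c$ this is a contradiction.

*Proving (5):* Counting the surviving edges gives $t|B|\le d_L|A|$. Therefore

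$$\log|R|-\log|B|\gtrsim\log|L|-\log|A|-C(A|y).$$

It remains to apply Lemma 8(a) with $z=A$. □

*Proof of Theorem 6.* Both directions translate between rectangles in the graph $E$ and auxiliary random variables, by standard methods of information theory [2, 9].

(b) Take $A',B,s,t$ from Lemma 9. Let $(\xi,\eta)$ be a uniformly random edge between $A'$ and $B$, and let $\mu$ be the number of such edges. Then $\mu\ge s|A'|$ and $\mu\ge t|B|$.

Let $J$ be an independent, uniformly random position. All edges have the same joint type, so we may identify $(X,Y)$ with $(\xi_J,\eta_J)$. Put $U=(J,\xi_{<J},\eta_{<J})$. By the chain rule,

$$nH(X,Y|U)=\log\mu,\qquad nH(X|U)\le H(\xi)\le\log|A'|,\qquad nH(Y|U)\le H(\eta)\le\log|B|.$$

The middle inequality is the third claim. Subtracting, we get $nH(Y|X,U)\ge\log s$ and $nH(X|Y,U)\ge\log t$. Hence

$$nI(U;Y|X)\lesssim\log d_L-\log s\lesssim CT(A|x),$$
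$$nI(U;X|Y)\lesssim\log d_R-\log t\lesssim C(A|y).$$

(a) *Constructing one rectangle:* By the support lemma [2], we may assume that $U$ takes at most $|\Sigma||\Theta|+2$ values, without changing $H(X|U)$, $H(Y|U)$ and $H(X,Y|U)$. By rounding, choose a string $u$ such that the joint type of $(x,y,u)$ is within $O(1/n)$ of the distribution of $(X,Y,U)$. The rounding changes entropies by $O((\log n)/n)$.

Let $A_0$ consist of the strings that have the same joint type with $u$ as $x$ has. Define $B_0$ similarly from $y$, and put $\mu=|E\cap(A_0\times B_0)|$. Then

$$\log|A_0|\lesssim nH(X|U),\qquad\log|B_0|\lesssim nH(Y|U),\qquad\log\mu\gtrsim nH(X,Y|U).$$

The numbers $\alpha=d_L|A_0|/\mu$ and $\beta=d_R|B_0|/\mu$ are at least $1$. They satisfy $\log\alpha\lesssim nI(U;Y|X)$ and $\log\beta\lesssim nI(U;X|Y)$.

*Covering the graph:* Let $b$ be a large constant. Apply $\lceil bn|E|/\mu\rceil$ independent random permutations of positions to the rectangle $A_0\times B_0$. A given edge stays uncovered with probability at most $\exp(-bn)$.

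The number of left sides that contain a given left vertex has mean between $bn\alpha$ and $2bn\alpha$. By the Chernoff bound it exceeds $4bn\alpha$ with probability at most $\exp(-bn/3)$. The same holds on the right, with $\beta$ in place of $\alpha$.

There are only $2^{O(n)}$ vertices and edges. So $E$ has a cover by rectangles in which left sides have size at most $|A_0|$, each left vertex is in at most $4bn\alpha$ left sides, and each right vertex is in at most $4bn\beta$ right sides. Round these three bounds up to powers of two, and take the first cover that meets the rounded bounds. It has complexity $O(\log n)$.

*Choosing the model:* Let $A$ be the left side of a rectangle that covers $(x,y)$. Given $y$, this rectangle is specified by an index of $\log\beta+O(\log n)$ bits. Given $x$, it is specified by an index of $\log\alpha+O(\log n)$ bits. The latter program can be made total, since it only searches a finite list. □

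*Proof of Theorem 7.* The triples in (i) are attained by cutting $L$. The set of neighbours of $y$ has complexity at most $k+O(\log n)$, and so is $(k+O(\log n))$-strong. Cutting it gives (ii). The triples in (iii) are attained by Theorem 6(a), because $C(A)\lesssim k+C(A|y)$.

Conversely, let $A$ be a model for $x$, and apply (5) with $\ell=k-\sigma$. If the minimum is the second term, we get (i). Otherwise $C(A)\gtrsim k+C(A|y)$. If in addition $CT(A|x)\le\ell-c\Delta$, Theorem 6(b) gives (iii). In the remaining case $CT(A|x)\gtrsim k$, $C(A)\gtrsim k$ and

$$C(A)+\log|A|\gtrsim k+C(A|y)+\log|A|\gtrsim k+C(x|y)\approx k+nH(X|Y).$$

This is (ii).

The upper bound on $C(x)$ is clear. The lower bound is (5) for $A=\{x\}$. □

## 6 Minimal sufficient statistics for noisy data

So far only the empirical distribution of $(x,y)$ has mattered. We now fix a channel $W(a|\theta)$ and an input distribution $\pi$, and put $P(a,\theta)=\pi(\theta)W(a|\theta)$. We assume that every letter of $\Sigma$ and of $\Theta$ has positive probability. Constants in this section may depend on $P$.

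Let $\hat P$ be the joint type of $(x,y)$. Call $x$ a *typical output* for $y$ if $x$ is typical for $y$ and

$$nD(\hat P\|P)\le\sigma. \tag{6}$$

Suppose that the type $\hat\pi$ of $y$ satisfies $nD(\hat\pi\|\pi)=O(\log n)$. By the usual estimate for the probability of a type [2], the channel then produces a typical output, for some $\sigma=O(\log n)$, with probability at least $1-1/n$.

Call the channel *connected* if the bipartite graph of pairs $(a,\theta)$ with $P(a,\theta)>0$ is connected. Random bit flips and random erasures are examples. Such a channel leaves no non-trivial minimal model strong, whatever the structure of the signal above the level $\ell$.

**Theorem 10.** *Assume that the channel is connected, $y$ is $\ell$-pseudorandom, and $x$ is a typical output for $y$. Let $\varepsilon\le\ell-c\Delta$, where $c$ is the constant of Theorem 6. Then every $\varepsilon$-strong $\delta$-minimal model $A$ for $x$ has*
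$$C(A)=O(\varepsilon+\delta+\Delta).$$

So $x$ either has a sufficient statistic of negligible complexity, or has no strong MSS. The first option is excluded when $\ell$ and $\kappa=nI(X;Y)-C(y)$ are both large. Indeed, $C(x)\lesssim nH(X)-\kappa$, so by (5) every model has complexity $\gtrsim\ell$ or deficiency $\gtrsim\kappa$.

Some assumption on $y$ is necessary. If $y$ encodes an antistochastic message by a simple code that corrects the noise, then a short total program recovers $y$ from $x$, and we are back in the case of appended noise.

*Proof.* We first show that $A$ is simple given $y$. Thus $A$ is common information of $x$ and $y$. Then we show that a connected channel admits almost none.

*Proving that $C(A|y)\lesssim\varepsilon+\delta$:* By typicality and Lemma 2,

$$\log d_R\lesssim C^{0'}(x|y)\lesssim C^{0'}(A)+C(x|A,y)\lesssim\delta+C(x|A,y).$$

On the other hand,

$$C(A|y)+C(x|A,y)\approx C(x,A|y)\lesssim\log d_R+\varepsilon.$$

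The claim follows. Theorem 6(b) now provides $U$ with

$$nI(U;Y|X)+nI(U;X|Y)=O(\varepsilon+\delta+\Delta),\qquad\log|L|-\log|A|\lesssim nI(U;X). \tag{7}$$

*Proving that $I(U;X)$ is small:* Inequalities of the kind we need are known [1, 5]. We include a proof because $\hat P$ varies with $n$.

Let $G$ be a distribution on the support of $P$, with marginals $G_X,G_Y$. Define

$$G'(a,\theta)=G_Y(\theta)P(a|\theta),\qquad G''(a,\theta)=G_X(a)P(\theta|a),$$

and put $\gamma=\|G-G'\|_1+\|G-G''\|_1$.

Let $K$ be the Markov chain on $\Sigma$ that moves from $a$ to $\theta$ by $P(\theta|a)$ and then to $a'$ by $P(a'|\theta)$. Taking marginals gives $\|G_X-G_XK\|_1\le\gamma$. The chain is irreducible, has positive diagonal, and has stationary distribution $P_X$. So some power $K^q$ shrinks the distance between any two distributions by a factor of at least two. Therefore

$$\|G_X-P_X\|_1\le q\gamma+\tfrac12\|G_X-P_X\|_1,$$

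and $\|G_X-P_X\|_1\le2q\gamma$.

Since $P_X$ is positive, $D(G_X\|P_X)=O(\|G_X-P_X\|_1^2)$. Together with Pinsker's inequality this gives

$$D(G_X\|P_X)=O\bigl(D(G\|G')+D(G\|G'')\bigr).$$

Let $G$ be the distribution of $(X,Y)$ given a value of $U$, and average over $U$. The average of the left side is at least $I(U;X)$. The averages of $D(G\|G')$ and $D(G\|G'')$ are at most $I(U;X|Y)+D(\hat P\|P)$ and $I(U;Y|X)+D(\hat P\|P)$. By (6) and (7),

$$nI(U;X)=O(\varepsilon+\delta+\Delta).$$

*Using minimality:* By (7) we now have $\log|L|-\log|A|\le O(\varepsilon+\delta+\Delta)$. Cutting $L$, we get a model for $x$ of size at most $|A|$ and complexity $O(\varepsilon+\delta+\Delta)$. As $A$ is $\delta$-minimal, this complexity exceeds $C(A)-\delta$. □

Thus for noisy data one cannot ask that a statistic be both strong and minimal among all models. We show next that minimality among strong models leads to the classical notion.

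For $a\in\Sigma$ let $f(a)$ be the class of $a$ under the equivalence "$P(\theta|a)=P(\theta|a')$ for all $\theta$". Two letters are equivalent exactly when their likelihood functions $\theta\mapsto W(a|\theta)$ are proportional. Apply $f$ to strings letter by letter. Then $x\mapsto f(x)$ is Fisher's minimal sufficient statistic for the family of output distributions of the channel, with the signal as the parameter. The corresponding model is

$$A_f=\{x'\in L\mid f(x')=f(x)\}.$$

Total programs of length $O(\log n)$ convert $A_f$ and $f(x)$ into each other.

**Theorem 11.** *For every $P$ there is a constant $c'$ with the following property. Let $y$ be antistochastic of complexity $k\le nI(X;Y)$, and let $x$ be a typical output for $y$.*

*(a) $A_f$ is an $O(1)$-strong $O(\Delta)$-sufficient statistic for $x$, and $C(A_f)\approx k+nH(f(X)|Y)$.*

*(b) Let $\varepsilon+c'\Delta\le\min\{k,\ nI(X;Y)-k\}$. Then every $\varepsilon$-strong $\varepsilon$-sufficient statistic $A$ for $x$ satisfies*
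$$CT(A_f|A)=O\Bigl((\varepsilon+\Delta)\log\Bigl(2+\frac n{\varepsilon+\Delta}\Bigr)\Bigr).$$

For logarithmic $\varepsilon$ and $\sigma$ the bound is $O(\log^2n)$. So the least complexity of a strong sufficient statistic exceeds that of an MSS by about $nH(f(X)|Y)$. This gap is linear unless Fisher's statistic is a function of the input letter. In Shannon's theory the same quantity is an axis intercept of the region of tension [9, Theorem 2.2].

The sufficiency in (a) is in the spirit of [4], where probabilistic and algorithmic sufficiency are related. The main assertion is the minimality in (b).

*Proof.* (a) A total program of constant length computes $A_f$ from $x$. Under $P$ the two letters are independent given $f(a)$. The chain rule for divergence then gives $I(X;Y|f(X))\le D(\hat P\|P)\le\sigma/n$. Hence

$$nH(X|Y)-nH(f(X)|Y)=nH(X|f(X),Y)\approx nH(X|f(X))\approx\log|A_f|. \tag{8}$$

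As $C(A_f|y)\lesssim nH(f(X)|Y)$, we obtain

$$C(x|A_f)\gtrsim C(x|y)-C(A_f|y)\gtrsim\log|A_f|.$$

By symmetry of information, $C(A_f)+\log|A_f|\approx C(x)$. Theorem 7 gives $C(x)\approx k+nH(X|Y)$, and the formula for $C(A_f)$ follows from (8).

(b) We show that many elements of $A$ share many possible signals with $x$. Such elements have nearly the same posterior distribution as $x$, hence nearly the same value of $f$. This places $f(x)$ in a short list computed from $A$.

*Many elements of $A$ share many neighbours with $x$:* Since $A$ is $\varepsilon$-sufficient,

$$C(A)+\log|A|\lesssim k+nH(X|Y)+\varepsilon\le nH(X)-c'\Delta.$$

For large $c'$ the minimum in (5) therefore cannot be the second term. So

$$C(A|y)\lesssim C(A)-k\lesssim\log d_R+\varepsilon-\log|A|.$$

Also $\varepsilon\le k-\sigma-c\Delta$ for large $c'$. Lemma 9 now gives

$$\log s\gtrsim\log d_L-\varepsilon,\qquad\log t\gtrsim\log|A|-\varepsilon.$$

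The number of two-edge walks in $E$ that start at $x$ and end in $A$ is thus at least $st\ge2^{1-\tau}d_L|A|$, for some natural $\tau=O(\varepsilon+\Delta)$.

Call $x'\in A$ *related* to $x$ if they have at least $2^{-\tau}d_L$ common neighbours. At most $2^{-\tau}d_L|A|$ walks end at unrelated strings, and at most $d_L$ walks end at any one string. So at least $2^{-\tau}|A|$ strings are related to $x$.

*Related strings have close values of $f$:* Write $P(y'|x')=\prod_iP(y'_i|x'_i)$. By (6), every edge $(x',y')\in E$ has $P(y'|x')\ge2^{-nH(Y|X)-\sigma}$. If $x'$ is related to $x$, summing over the common neighbours gives

$$2^{-\tau-O(\Delta)}\le\sum_{y'\in\Theta^n}\sqrt{P(y'|x)P(y'|x')}=\prod_{i=1}^n\ \sum_{\theta}\sqrt{P(\theta|x_i)P(\theta|x'_i)}.$$

Each factor is at most $1$. If $f(x_i)\ne f(x'_i)$, the factor is at most a constant $\rho<1$ that depends only on $P$. So the Hamming distance between $f(x)$ and $f(x')$ is at most some positive integer $w=O(\varepsilon+\Delta)$.

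*Finding $f(x)$ from $A$:* List all $z\in f(\Sigma)^n$ such that $f(x')$ is within distance $w$ of $z$ for at least $2^{-\tau}|A|$ strings $x'\in A$. The list contains $f(x)$. By double counting, its length is at most $2^\tau$ times the size of a Hamming ball of radius $w$. That is at most $2^{\tau+O(w\log(2+n/w))}$.

A total algorithm computes the list from $A,n,\tau,w$. So a total program that contains $n,\tau,w$, the type of $x$ and the index of $f(x)$ in the list maps $A$ to $A_f$. □

The logarithmic factor in (b) cannot be removed. In the Example $A_f=\{x\}$. Take $p$ rational, $\hat P=P$, and $q=\varepsilon/n$ in (4), where $\Delta\le\varepsilon\le n/2$. By Theorem 7 there is an $O(\Delta)$-strong $O(\varepsilon)$-sufficient statistic $A$ of complexity at most $C(x)-\varepsilon\log(n/\varepsilon)+O(\varepsilon)$. For it, $CT(A_f|A)\ge\varepsilon\log(n/\varepsilon)-O(\varepsilon)$.

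We end with two questions. The first concerns shapes of large complexity.

**Question 1.** *Is the precision $O(n^{2/3})$ in Corollary 4 optimal?*

The second concerns the scope of Theorem 11. Lemmas 8 and 9 use only the simplicity and the regularity of the graph $E$. The product structure enters when overlapping posteriors are turned into close values of $f$.

**Question 2.** *For which other simple families of distributions is Fisher's statistic the least strong sufficient statistic, when the parameter is antistochastic?*
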